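# A Sharp Polynomial Sample Threshold for Feature Selection by Minimax Risk Classifiers on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) can be learned by constraint generation, and the features that remain at the end have been proposed as a feature selection. In this paper, we determine how many samples such a selection needs. We consider linear MRCs with confidence vector proportional to the sample standard deviations. The data have two symmetric classes and $d$ independent standard Gaussian attributes, of which a fixed number are relevant.

When $d$ is polynomial in the sample size $n$, exact selection has a sharp threshold at $n=d^{\psi}$. Below it, with high probability, every value of the regularization parameter fails. The exponent $\psi$ is explicit and can be arbitrarily large. It is positive unless all relevant attributes have the same absolute correlation with the label. For the labels $\mathrm{sign}(4x_1+x_2)$ it is about $9.77$, whereas correlation screening succeeds as soon as $n/\log d\to\infty$. We also find the limiting probability of exact selection for a fixed parameter. Finally, when $d/n\to\infty$ and $\log d=o(n)$, the default regularization gives at least $(1-o(1))n$ nonzero coefficients.

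## 1 Introduction

In many classification problems the attributes far outnumber the samples, and only a few of them carry information about the label. L1-penalization is the standard way to find these few. For independent Gaussian attributes, the Lasso identifies a fixed number of relevant ones from order $\log d$ samples (Wainwright, 2009). Similar results hold for single-index models (Neykov et al., 2016). False selections can be unavoidable along the whole Lasso path when the number of relevant attributes is proportional to $d$ (Su et al., 2017).

MRCs minimize the worst-case error probability over an uncertainty set, and their learning problem is also L1-penalized (Mazuelas et al., 2020, 2023). Bondugula et al. (2023) solve it by constraint generation. They explain the efficiency of their algorithm by the sparsity of the solution, and they report experiments in which it selects features as well as established methods do. Later work extends the algorithm to many samples and classes (Bondugula et al., 2025). The theorems in these two papers concern error probabilities and optimal values. We know of no earlier analysis of which features an MRC selects.

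In this paper, we show that MRCs do not share the logarithmic sample complexity of the Lasso, even with two relevant attributes and noiseless labels. The reason is that the MRC objective contains a maximum over instances. A sparse solution is therefore determined by a few extreme samples, and among many irrelevant attributes some are large on exactly those samples. Our contributions, for the Gaussian model of Section 2.1, are the following.

- For $d$ polynomial in $n$, we prove a sharp threshold $n=d^\psi$ for the existence of a regularization parameter that selects exactly the relevant attributes (Theorem 2). The lower bound holds for all parameters simultaneously, so it covers every tuning method. With an adjusted exponent, it also covers the stopping tolerance of constraint generation.
- For each fixed parameter below the level that removes the weakest relevant attribute, we obtain the limiting probability of exact selection (Theorem 1).
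- We bound from below the number of selected features when $d/n\to\infty$ and $\log d=o(n)$. With the regularization of Bondugula et al. (2023), this number is at least $(1-o(1))n$ (Theorem 3). This bound needs only the irrelevant attributes to be Gaussian.

The positive results follow the primal–dual witness method of Wainwright (2009). We view L1-minimization through the faces of a polytope, as in Donoho and Tanner (2009), and we use estimates for Gaussian polytopes that go back to Geffroy (1961) and Gluskin (1989). Calka and Yukich (2015) describe the local scaling limit of such polytopes. The one local fact that we need is proved directly.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the 1-norm, and $\|\cdot\|_0$ counts nonzero entries. For a vector $a$, its positive and negative parts are $a_+$ and $a_-$, so $a=a_+-a_-$. The matrix $X\in\mathbb R^{n\times d}$ has the training instances $x_i$ as rows, and its columns are $X_j$. A set used as a subscript restricts to those entries or columns. "With high probability" (whp) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ do not depend on $n$, $d$, or the hyperparameters.

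## 2 Preliminaries

This section gives the data model and the form of the MRC problem used in the proofs.

### 2.1 Problem formulation

The training samples $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)\in\mathbb R^d\times\{+1,-1\}$. In the *Gaussian model*, $x\sim N(0,I_d)$ and there is a fixed set $S$ of $k\ge2$ relevant attributes such that:

1. $x_{S^c}$ is independent of $(x_S,y)$;
2. the law of $(x_S,y)$ is fixed and equals that of $(-x_S,-y)$;
3. $\theta_j=\mathbb E[yx_j]\neq0$ for all $j\in S$.

Logistic, probit, and noiseless linear models without offset are examples. For $j\in S$ and $\lambda\ge0$, let

$$\sigma_j=\sqrt{2-\theta_j^2},\qquad \xi_j(\lambda)=\mathrm{sign}(\theta_j)\,(|\theta_j|-\lambda\sigma_j)_+,\qquad \lambda_*=\min_{j\in S}\frac{|\theta_j|}{\sigma_j}.$$

The exponents in our results are

$$\psi_\epsilon=\frac{2c_k\|\xi(\lambda_*)\|^2}{(\lambda_*+\sqrt2\,\epsilon)^2},\qquad \psi=\psi_0,\qquad\text{where } c_k=\Big(\sqrt{\lfloor k/2\rfloor}+\sqrt{\lceil k/2\rceil}\Big)^{-2}.\tag{1}$$

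They vanish exactly when all $|\theta_j|$, $j\in S$, are equal.

Finding $S$ is easy in this model. Let $\hat\theta_j=\frac1n\sum_iy_ix_{ij}$. It converges to $\theta_j$ for $j\in S$ and has law $N(0,1/n)$ otherwise. Hence the rule $|\hat\theta_j|>2\sqrt{(\log d)/n}$ returns $S$ whp whenever $d\to\infty$ and $\log d=o(n)$.

### 2.2 Minimax risk classifiers

We use the one-hot linear feature mapping of Bondugula et al. (2023). It has a *feature* $(y,j)$ for each label $y$ and attribute $j$, whose value on sample $i$ is $\mathbb 1\{y_i=y\}x_{ij}$. Let $\tau_{yj}$ and $s_{yj}$ be its sample mean and sample standard deviation. The confidence vector has entries $\lambda s_{yj}$ with $\lambda>0$, and their default is $\lambda=n^{-1/2}$. An MRC is a minimizer $\mu=(\mu_+,\mu_-)\in\mathbb R^{2d}$ of

$$1-\tau^{\mathrm T}\mu+\varphi(\mu)+\lambda\sum_{y,j}s_{yj}|\mu_{yj}|,\qquad \varphi(\mu)=\max_{i\le n}\ \max_{\emptyset\ne\mathcal C\subseteq\{+,-\}}\frac{\sum_{y\in\mathcal C}x_i^{\mathrm T}\mu_y-1}{|\mathcal C|}.\tag{2}$$

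The maximum runs over the training instances, which makes (2) a finite linear program (see Mazuelas et al., 2023, Section 5.1). We say that $\mu$ *selects* attribute $j$ if $(\mu_{+j},\mu_{-j})\ne(0,0)$.

For a set $\mathcal J$ of features, the subproblem $\mathcal P_{\mathcal J}$ is (2) with all other coefficients set to zero. Its dual has a nonnegative variable $\alpha_{i,\mathcal C}$ for each term of the maximum (Bondugula et al., 2023, Theorem 1). Put $p_{yi}=\alpha_{i,\{y\}}+\alpha_{i,\{+,-\}}/2$ and $\hat p_{yi}=\mathbb 1\{y_i=y\}/n$. The dual objective is $\frac12\sum_i\alpha_{i,\{+,-\}}$, and its largest value for given $p$ is $\sum_i\min(p_{+i},p_{-i})$. The dual is thus the following problem over probability distributions $p=(p_+,p_-)$:

$$\mathcal D_{\mathcal J}:\quad\max_p\ \frac{1-\|p_+-p_-\|_1}{2}\quad\text{s.t.}\quad|X_j^{\mathrm T}(p_y-\hat p_y)|\le\lambda s_{yj}\ \text{ for }(y,j)\in\mathcal J.\tag{3}$$

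We denote its value by $R_{\mathcal J}$. By complementary slackness, a constraint that is strict at one dual solution has coefficient zero in every primal solution.

An *$\epsilon$-solution* is a pair $(\mu,p)$ that solves $\mathcal P_{\mathcal J}$ and $\mathcal D_{\mathcal J}$ for some $\mathcal J$, and for which $p$ violates no constraint of the full problem by more than $\epsilon$. When the constraint generation algorithm stops because it has no feature to add, it has found an $\epsilon$-solution. This holds for any initial set and any number of features added per iteration. The $0$-solutions are the optimal pairs of the full problem.

Finally, let $\hat\sigma_j=s_{+j}+s_{-j}$. In the Gaussian model, feature $(y,j)$ with $j\in S$ has variance $1/2-\theta_j^2/4$. Hence $\hat\theta_j-\theta_j$ and $\hat\sigma_j-\sigma_j$ are $O(n^{-1/2})$ in probability.

## 3 Feature selection by MRCs in high dimensions

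We first solve the subproblem given by the relevant attributes. We then determine when its solution satisfies the constraints of the irrelevant ones. The Gaussian model is assumed until Section 3.4.

### 3.1 The relevant attributes

Let $P=\mathrm{conv}\{\pm x_{i,S}\}\subset\mathbb R^k$ and $\rho=\sqrt{2\log n}$. The norm with unit ball $P$ is

$$\|v\|_P=\min\{\|a\|_1:X_S^{\mathrm T}a=v\}.$$

Almost surely the minimizer, denoted $a[v]$, is unique and has at most $k$ nonzero entries. Indeed, for $v\neq0$ fix a hyperplane supporting $P$ at $v/\|v\|_P$. Every minimizer uses only points $\mathrm{sign}(a_i)x_{i,S}$ on that hyperplane. By general position, there are at most $k$ such points and they are linearly independent.

If $B$ is the Euclidean unit ball, there is a sequence $\delta_n\to0$ such that whp

$$(1-\delta_n)\rho B\subseteq P\subseteq(1+\delta_n)\rho B.\tag{4}$$

The second inclusion is a union bound. The first then follows by applying $\max_iu^{\mathrm T}x_{i,S}/\rho\to1$ to a finite net of unit vectors $u$.

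For $T\subseteq S$, consider the problem

$$\min\|a\|_1\quad\text{s.t.}\quad X_S^{\mathrm T}a\in Q_T=\{v\in\mathbb R^k:|v_j-\hat\theta_j|\le\lambda\hat\sigma_j\text{ for }j\in T\}.\tag{5}$$

Let $\xi^T(\lambda)$ be $\xi(\lambda)$ with its entries outside $T$ set to zero. The first lemma reduces the MRC subproblems to (5).

**Lemma 1.** *Whp, the following holds uniformly over $\lambda>0$ and $\mathcal J\subseteq\{+,-\}\times S$. Let $T$ be the set of attributes with both features in $\mathcal J$, let $a$ solve (5), and let $v=X_S^{\mathrm T}a$.*

*(a) We have $\|a\|_0\le k$, $\;v=\xi^T(\lambda)+o(1)$, and $\rho\|a\|_1=\|\xi^T(\lambda)\|+o(1)$.*

*(b) There is $b\in[0,C/n]^n$, determined by $a,\mathcal J,X_S$ and the labels, such that $p_y=a_y+b$ solves $\mathcal D_{\mathcal J}$ and, for $(y,j)\in\mathcal J$,*

$$X_j^{\mathrm T}(p_y-\hat p_y)=\begin{cases}y\,(s_{yj}/\hat\sigma_j)(v_j-\hat\theta_j)&\text{if }j\in T,\\0&\text{if }j\notin T.\end{cases}\tag{6}$$

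*(c) We have $1-2R_{\mathcal J}=\|a\|_1$. For every solution $p'$ of $\mathcal D_{\mathcal J}$, the vector $p'_+-p'_-$ solves (5).*

*Proof.* Since $a=a[v]$, it has at most $k$ nonzero entries. Let $\hat\xi$ be the Euclidean projection of the origin onto $Q_T$. Its entries in $T$ are $\mathrm{sign}(\hat\theta_j)(|\hat\theta_j|-\lambda\hat\sigma_j)_+$, so $\hat\xi=\xi^T(\lambda)+o(1)$ uniformly in $\lambda$. From $\|v\|_P\le\|\hat\xi\|_P$ and (4) we get $\|v\|\le(1+o(1))\|\hat\xi\|$. By the projection inequality,

$$\|v-\hat\xi\|^2\le\|v\|^2-\|\hat\xi\|^2=o(1).$$

Together with (4), this proves (a).

The equations (6) prescribe at most one value of $X_j^{\mathrm T}b$ for each $j\in S$. For $j\in T$, the two equations agree because their difference is the identity $X_j^{\mathrm T}a-\hat\theta_j=v_j-\hat\theta_j$. Let $g\in\mathbb R^k$ collect the prescribed values, with zero where none is prescribed. It is bounded by a constant, since

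$$\|X_S^{\mathrm T}a_y\|\le\|a\|_1\max_i\|x_{i,S}\|\le\|\theta\|+o(1).$$

The vector $b$ must have total mass $\omega=(1-\|a\|_1)/2$, which tends to $1/2$. So $\|g/\omega\|\le C_0$ for a constant $C_0$.

Take the $2k$ unit balls centered on the coordinate axes at distance $\sqrt k(C_0+1)$ from the origin. Whp each contains at least $cn$ of the points $x_{i,S}$. Average the points in each ball. The convex hull of these $2k$ averages has support function at least $C_0$ in every unit direction, so it contains $g/\omega$. Let $b$ be $\omega$ times the corresponding mixture of uniform weights. Then $b\in[0,C/n]^n$, and $p$ is a distribution that satisfies (6). In particular, $p$ is feasible for $\mathcal D_{\mathcal J}$.

For any feasible $p'$, subtracting the two constraints of each $j\in T$ shows that $p'_+-p'_-$ is feasible for (5). Since $p_+-p_-=a$, the distribution $p$ is optimal, and (c) follows. ∎

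Lemma 1 determines $\|a\|_1$. The irrelevant attributes respond instead to the Euclidean norms of $a_+$ and $a_-$. We therefore define

$$m(a)=\frac{\max(\|a_+\|^2,\|a_-\|^2)}{\|a\|_1^2}.$$

If $a\ne0$ has $k_+$ positive and $k_-$ negative entries, the Cauchy–Schwarz inequality gives $1\le(\sqrt{k_+}+\sqrt{k_-})\sqrt{m(a)}$. Hence

$$c_k\le m(a)\le1\qquad\text{if }1\le\|a\|_0\le k,\tag{7}$$

and both bounds are attained.

Let $M=m(\zeta_1w_1,\dots,\zeta_kw_k)$, where $w$ is uniform on the probability simplex of $\mathbb R^k$ and the $\zeta_i$ are independent fair signs. This variable has no atoms, and its essential infimum and supremum are $c_k$ and $1$. The next lemma shows that it describes the dual solution.

**Lemma 2.** *Fix $\lambda\in(0,\lambda_*)$. Whp, problem (5) with $T=S$ has a unique solution $a$, and $M_n(\lambda)=m(a)$ converges in distribution to $M$. If $\psi>0$, then for any finitely many distinct values of $\lambda$ in this interval, the variables $M_n(\lambda)$ converge jointly to independent copies of $M$.*

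*Proof.* Suppose that a hyperplane with outer unit normal $u$ supports $P$ at $z$. By (4), $u^{\mathrm T}z\ge(1-\delta_n)\rho$ and $\|z\|\le(1+\delta_n)\rho$. Therefore

$$\|u-z/\|z\|\|=o(1)\quad\text{uniformly over such }u,z.\tag{8}$$

*Uniqueness.* All entries of $\xi=\xi(\lambda)$ are nonzero. So whp the projection $\hat\xi$ is a corner of the box $Q_S$, and $\mathrm{sign}(\theta_j)(v_j-\hat\xi_j)\ge0$ for all $v\in Q_S$ and $j\in S$. By (8), an outer normal $u$ at $\hat\xi/\|\hat\xi\|_P$ has nonzero entries with the signs of $\theta$. Every other $v\in Q_S$ thus has $u^{\mathrm T}v>u^{\mathrm T}\hat\xi$, and hence $\|v\|_P>\|\hat\xi\|_P$. The unique solution is $a[\hat\xi]$.

*Replacing $\hat\xi$ by $\xi$.* The expected number of samples with $\|x_{i,S}\|\ge(1-\delta_n)\rho$ is $n^{o(1)}$. So whp $P$ has $n^{o(1)}$ vertices, and the cones over its facets are bounded by $n^{o(1)}$ hyperplanes through the origin. A uniformly rotated copy of $\xi$ lies within distance $n^{-1/4}$ of a given such hyperplane with probability $O(n^{-1/4})$. The law of $P$ is rotation invariant, so whp the ball of radius $n^{-1/4}$ around $\xi$ lies in a single cone.

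On that cone, each $a_i[v]$ is a linear function of $v$ that does not change sign. Its gradient therefore has norm at most $n^{1/4}|a_i[\xi]|$. Since $\|\hat\xi-\xi\|\le n^{-1/3}$ whp,

$$|a_i[\hat\xi]-a_i[\xi]|\le n^{-1/12}|a_i[\xi]|\quad\text{for all }i.$$

It thus suffices to study $m(a[\xi])$.

*The limit law.* By rotation invariance, we may replace $\xi$ by a uniform direction independent of $X_S$. Given $X_S$, the ray in this direction meets the boundary of $P$ at a random point $z$. Its density on a facet $F$, with respect to surface measure, is proportional to $\mathrm{dist}(0,\mathrm{aff}\,F)\,\|z\|^{-k}$. By (4), this density varies by a factor $1+o(1)$ over each facet. Hence the barycentric coordinates of $z$ converge in total variation to the uniform law on the simplex. These coordinates are the nonzero values $|a_i|/\|a\|_1$.

Replacing $x_{i,S}$ by $-x_{i,S}$ preserves the law of $X_S$, leaves $P$ unchanged, and flips only the sign of $a_i$. So the signs are fair and independent, also of the barycentric coordinates. The limit law is that of $M$.

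*Independence.* If $\psi>0$, the vectors $(|\theta_j|)_{j\in S}$ and $(\sigma_j)_{j\in S}$ are not proportional. Distinct values $\lambda_1,\dots,\lambda_q$ then give vectors $\xi(\lambda_l)$ that span distinct lines. Surround these lines by fixed circular double cones $K_l$ that meet only at the origin and have equal Gaussian measure $\beta>0$. By (8), whp $a[\xi(\lambda_l)]$ uses only samples in $K_l$.

Extend the sample to an infinite sequence, and let $G_l$ be its first $\lfloor\beta n-n^{2/3}\rfloor$ points in $K_l$. The lists $G_1,\dots,G_q$ are independent. Whp, $G_l$ is part of the training sample and omits at most $2n^{2/3}$ of the training points in $K_l$. These points are exchangeable, so the probability that $a[\xi(\lambda_l)]$ uses an omitted one tends to zero. Thus whp $a[\xi(\lambda_l)]$ is the representation of $\xi(\lambda_l)$ of least 1-norm by the points of $G_l$, which depends on $G_l$ alone. ∎

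### 3.2 The irrelevant attributes

The difference $p_+-p_-$ accounts for only a vanishing part of the mass of $p$. The remaining mass can depend on the irrelevant attributes, and it might be used to repair their constraints. The following lemma rules this out at the level of exponents.

**Lemma 3.** *Suppose that $\log d=o(n)$ and $\liminf\log d/\log n>0$, and fix $\eta\in(0,1)$. Whp:*

*(a) $s_{yj}=1/\sqrt2+o(1)$ and $X_j^{\mathrm T}\hat p_y=o(1)$, uniformly over $y$ and $j\notin S$.*

*(b) For every nonnegative $f\in\mathbb R^n$ with $\|f\|_1\le1$ and every set $I$ of $k$ samples,*

$$\max_{j\notin S}X_j^{\mathrm T}f\ge(1-\eta)\sqrt{2\log d}\,\|f_I\|-\eta.$$

*Proof.* Condition on the labels. Whp each class has $n/2+o(n)$ samples. Part (a) follows from Gaussian and chi-square tail bounds and a union bound over $j$.

For (b), choose a finite set $\mathcal N$ of nonnegative unit vectors of $\mathbb R^k$ such that $\max_{u\in\mathcal N}u^{\mathrm T}z\ge(1-\eta/2)\|z\|$ for all nonnegative $z$. Put $h=(1-\eta/2)\sqrt{2\log d}$. Given $I$ and $u\in\mathcal N$, indexed by $I$, call a column $j\notin S$ *good* if $x_{ij}\ge hu_i$ for all $i\in I$. The columns are good independently, each with probability at least

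$$c(1+h)^{-k}e^{-h^2/2}\ge d^{-1+3\eta/4-o(1)}.$$

By the Chernoff bound, for large $n$ there are at least $d^{\eta/2}$ good columns, except with probability $\exp(-d^{\eta/2})$.

Let $\bar z$ be the average of the good columns. Goodness depends only on the rows in $I$. Given these rows, the other entries of $\bar z$ are centered Gaussians with variance at most $d^{-\eta/2}$. They are all at least $-\eta$, except with probability $n\exp(-\eta^2d^{\eta/2}/2)$. Both failure probabilities can be summed over the at most $n^k|\mathcal N|$ pairs $(I,u)$, and the sum tends to zero. On the remaining event, for every $f$, $I$, and $u$,

$$\max_{j\notin S}X_j^{\mathrm T}f\ge\bar z^{\mathrm T}f\ge h\,u^{\mathrm T}f_I-\eta.$$

Choosing the best $u\in\mathcal N$ completes the proof. ∎

We use Lemma 3 in the following form. Suppose that $\lambda$ is bounded, that a distribution $p$ violates no constraint by more than $\epsilon$, and that $a=p_+-p_-$ has between one and $k$ nonzero entries. Since $p_y\ge a_y$ entrywise, taking $f=p_y$ and $I$ containing the support of $a$ gives

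$$(1-\eta)\sqrt{2\,m(a)\log d}\;\|a\|_1\le\frac{\lambda}{\sqrt2}+\epsilon+\eta+o(1).\tag{9}$$

### 3.3 Sample complexity of exact selection

The first theorem gives the probability of exact selection for a fixed regularization parameter.

**Theorem 1.** *In the Gaussian model, let $\log d/\log n\to\gamma\in(0,\infty)$ and fix $\lambda\in(0,\lambda_*)$. The probability that some MRC selects exactly $S$, and the probability that every MRC does, both converge to*

$$\mathbb P\{M<\kappa(\lambda)\},\qquad\text{where }\ \kappa(\lambda)=\frac{\lambda^2}{2\gamma\|\xi(\lambda)\|^2}.$$

*Proof.* Let $\mathcal J=\{+,-\}\times S$, let $a$ be the unique solution in Lemma 2, and fix $\delta>0$. By Lemma 1(a),

$$\sqrt{2\log d}\,\max_y\|a_y\|=\sqrt{\gamma M_n(\lambda)}\,\|\xi(\lambda)\|+o(1)=\frac\lambda{\sqrt2}\sqrt{\frac{M_n(\lambda)}{\kappa(\lambda)}}+o(1).\tag{10}$$

Suppose first that $M_n(\lambda)>\kappa(\lambda)+\delta$. If some MRC selects no attribute outside $S$, the full problem has value $R_{\mathcal J}$. A solution $p$ of the full dual then solves $\mathcal D_{\mathcal J}$, so $p_+-p_-=a$ by Lemma 1(c). For small $\eta$, inequality (9) with $\epsilon=0$ contradicts (10). Thus, outside an event of vanishing probability, every MRC selects an irrelevant attribute.

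Suppose now that $M_n(\lambda)<\kappa(\lambda)-\delta$. The distribution $p_y=a_y+b$ of Lemma 1(b) is independent of the irrelevant columns. Given $X_S$ and the labels, each $X_j^{\mathrm T}(p_y-\hat p_y)$ with $j\notin S$ is a centered Gaussian with standard deviation at most $\|a_y\|+C/\sqrt n$. Hence whp

$$\max_{j\notin S}|X_j^{\mathrm T}(p_y-\hat p_y)|\le\sqrt{2\log d}\,\|a_y\|+o(1).$$

By (10) and Lemma 3(a), all constraints of irrelevant attributes are strict. So $p$ solves the full dual, and no MRC selects an attribute outside $S$.

If an MRC also omitted some $j\in S$, removing both features of $j$ from $\mathcal J$ would not change the optimal value. By Lemma 1, this removal changes the limit of $\rho(1-2R_{\mathcal J})$ from $\|\xi(\lambda)\|$ to the smaller number $\|\xi^{S\setminus\{j\}}(\lambda)\|$. So every MRC selects exactly $S$.

The theorem follows from Lemma 2 by letting $\delta\to0$, since $M$ has no atoms. ∎

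The limit in Theorem 1 is zero if $\kappa(\lambda)\le c_k$, and it is one if $\kappa(\lambda)\ge1$. In between, success depends on where a ray meets a facet of $P$. Tuning $\lambda$ on the data moves this ray across many facets. The next theorem determines exactly how much such tuning can gain in the exponent.

**Theorem 2.** *Consider the Gaussian model and the exponents in (1).*

*(a) Let $\psi>0$ and fix $\epsilon\ge0$. Suppose that $\log d=o(n)$ and $\limsup\log n/\log d<\psi_\epsilon$. Then whp, simultaneously for all $\lambda>0$, no $\epsilon$-solution selects exactly $S$.*

*(b) Suppose that $\log n/\log d$ converges to a finite limit larger than $\psi$. Then whp there is $\lambda>0$ for which every MRC selects exactly $S$.*

*Proof.* (a) Fix a small $\eta>0$ and work on the events of Lemmas 1 and 3. Suppose that, for some $\lambda$, an $\epsilon$-solution $(\mu,p)$ with feature set $\mathcal J'$ selects exactly $S$. Let $\mathcal J=\mathcal J'\cap(\{+,-\}\times S)$. Since $\mu$ vanishes outside $\mathcal J$, we have $R_{\mathcal J}=R_{\mathcal J'}$. Hence $(\mu,p)$ also solves $\mathcal P_{\mathcal J}$ and $\mathcal D_{\mathcal J}$.

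Apply complementary slackness to $\mu$ and the dual solution of Lemma 1(b). By (6), $\mu$ selects no attribute outside $T$, so $T=S$. Next, let $j$ attain the minimum that defines $\lambda_*$. If $\lambda>\lambda_*+\eta$, then $v_j=o(1)$ and

$$|v_j-\hat\theta_j|=\lambda_*\sigma_j+o(1)<\lambda\hat\sigma_j.$$

By (6), both constraints of $j$ would be strict, and $\mu$ would omit $j$. Therefore $\lambda\le\lambda_*+\eta$.

By Lemma 1(c), $a=p_+-p_-$ solves (5). So $\|a\|_0\le k$ and $\rho\|a\|_1\ge\|\xi(\lambda_*+\eta)\|-o(1)$, which is positive for small $\eta$. Combining (7) and (9) gives

$$(1-\eta)\sqrt{\frac{c_k\log d}{\log n}}\,\Big(\|\xi(\lambda_*+\eta)\|-o(1)\Big)\le\frac{\lambda_*+\eta}{\sqrt2}+\epsilon+\eta+o(1).$$

For small enough $\eta$ and large $n$, this contradicts $\limsup\log n/\log d<\psi_\epsilon$.

(b) Let $\gamma=\lim\log d/\log n$, so that $\gamma\psi<1$. If $\psi=0$, then $\kappa(\lambda)\to\infty$ as $\lambda\uparrow\lambda_*$, and Theorem 1 gives the claim.

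Otherwise, $\kappa(\lambda)\to c_k/(\gamma\psi)>c_k$. There are then $z>c_k$ and an interval of values $\lambda<\lambda_*$ on which $\kappa(\lambda)>z$. Choose distinct $\lambda_1,\dots,\lambda_q$ in this interval. By the proof of Theorem 1, whp each $\lambda_l$ with $M_n(\lambda_l)<z$ gives exact selection. By Lemma 2, the probability that there is no such $l$ tends to $\mathbb P\{M\ge z\}^q$. Since $\mathbb P\{M\ge z\}<1$ and $q$ is arbitrary, the claim follows. ∎

For $\epsilon=0$, the two parts locate the threshold at $n=d^{\psi+o(1)}$. Part (a) then concerns the minimizers of (2), so it applies to every exact solver. It holds even if $\lambda$ is chosen with knowledge of $S$.

### 3.4 Number of selected features

The values of $\lambda$ that succeed in Theorem 2 stay bounded away from zero. The usual confidence vectors instead shrink with $n$. The last theorem shows that, in high dimensions, such choices select a large number of features.

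**Theorem 3.** *Suppose that $x$ has a density, and that $d_0$ of its attributes are independent standard Gaussians, independent also of the other attributes and the label. Assume that $d_0/n\to\infty$ and $\log d_0=o(n)$. Fix $\eta>0$, let $\hat\pi$ be the smaller of the two class proportions in the sample, and put*

$$t=(1+\eta)(\lambda+\sqrt2\,\epsilon)\sqrt{\frac n{\log(d_0/n)}}.$$

*Whp, for all $\lambda>0$ and $\epsilon\ge0$, every $\epsilon$-solution has worst-case error probability $R\le t/2$, and*

$$\|\mu\|_0\ge n\,\frac{(1-2R)^2}{(1-2R)^2+t^2}\qquad\text{whenever }R<\hat\pi.\tag{11}$$

*In the Gaussian model there is also $c>0$ such that whp, whenever $\lambda+\epsilon\le c$,*

$$\|\mu\|_0\ge\frac{c\,n}{(1+t^2)\log(2+t)}.\tag{12}$$

*Proof.* Let $L=\log(d_0/n)$. We use the net theorem for halfspaces (Blumer et al., 1989): with probability at least $1-e^{-n}$, an i.i.d. sample of at least $C(n/q)\log(2/q)$ points of $\mathbb R^n$ meets every halfspace of probability at least $q$. Apply it to the $d_0$ Gaussian columns with $q=L^2e^{-L}$. The upper $q$-quantile of $N(0,1)$ is $(1-o(1))\sqrt{2L}$. So whp, with $j$ ranging over these columns,

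$$\max_jX_j^{\mathrm T}z\ge(1-o(1))\sqrt{2L}\,\|z\|\quad\text{for all }z\in\mathbb R^n.$$

Whp the same columns satisfy $\hat\sigma_j\le\sqrt2\,\|X_j\|/\sqrt{n-1}=\sqrt2+o(1)$, uniformly in $j$.

Let $a=p_+-p_-$, $\hat a=\hat p_+-\hat p_-$, and $A=\|a\|_1=1-2R$. The entries of $\hat a$ are $\pm1/n$. Since $|X_j^{\mathrm T}(a-\hat a)|\le\lambda\hat\sigma_j+2\epsilon$ for every $j$, we obtain

$$\|a-\hat a\|\le t/\sqrt n.\tag{13}$$

Thus $A\ge1-\|a-\hat a\|_1\ge1-t$, that is, $R\le t/2$. If $R<\hat\pi$, then $a\ne0$, and expanding (13) gives

$$t^2\ge n\|a\|^2-2A+1\ge\frac{nA^2}{\|a\|_0}-A^2.$$

To prove (11), it remains to show that $\|a\|_0\le\|\mu\|_0$.

First, $R<\hat\pi$ forces both $\mu_+$ and $\mu_-$ to be nonzero. Suppose, for example, that $\mu_-=0$. Then $\phi=\varphi(\mu)\ge-1$ and $x_i^{\mathrm T}\mu_+\le1+\phi+\min(\phi,0)$ for all $i$. With class proportions $\hat\pi_\pm$, the objective (2) is at least

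$$\hat\pi_-(1+\phi)-\hat\pi_+\min(\phi,0)\ge\hat\pi,$$

which is a contradiction.

Next, if $a_i\ne0$, then $\alpha_{i,\{y\}}>0$ for $y=\mathrm{sign}(a_i)$. Complementary slackness gives $x_i^{\mathrm T}\mu_y=1+\varphi(\mu)$. Since $\mu_y\ne0$, this equation defines a hyperplane in the $\|\mu_y\|_0$ coordinates used by $\mu_y$. Almost surely the samples are in general position in every coordinate subspace, so at most $\|\mu_y\|_0$ of them satisfy it. Summing over $y$ proves (11).

For (12), fix $j\in S$. If $c$ is small, then $|X_j^{\mathrm T}a|\ge|\theta_j|/2$. By the law of large numbers, whp $\sum_ix_{ij}^2e^{x_{ij}^2/4}\le3n$. By (13), $\|a\|\le(1+t)/\sqrt n$. Splitting the samples according to whether $|x_{ij}|\le K$, we get for every $K>0$

$$|\theta_j|/2\le KA+\sqrt3\,(1+t)\,e^{-K^2/8}.$$

The choice $K=C\sqrt{\log(2+t)}$ yields $A\ge c'/\sqrt{\log(2+t)}$ for a constant $c'>0$. Since $t=O(\sqrt n)$, the quantity $1/2-R=A/2$ is at least of order $1/\sqrt{\log n}$. On the other hand, $1/2-\hat\pi\le n^{-1/3}$ whp. Hence $R<\hat\pi$, and (11) gives (12) because $A\le1$. ∎

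For the default $\lambda=n^{-1/2}$ and $\epsilon=O(n^{-1/2})$, we have $t\to0$. If both class probabilities stay bounded away from zero, then whp

$$\|\mu\|_0\ge n\Big(1-O\big(1/\log(d_0/n)\big)\Big).$$

The last subproblem of constraint generation therefore has at least $(1-o(1))n$ features, however few attributes are relevant.

Widening the confidence vector to hold simultaneously for all features does not change this order. In the Gaussian model with $d\ge n^{1+c}$, $\log d=o(n)$, and $\lambda,\epsilon=O(\sqrt{(\log d)/n})$, the quantity $t$ is bounded. Then (12) gives $\|\mu\|_0=\Omega(n)$. All but at most $2k$ of these coefficients belong to irrelevant attributes.

## 4 Results for specific models

This section evaluates the formulas above. The values are asymptotic and are not simulation results.

**Two relevant attributes:** Let $y=\mathrm{sign}(rx_1+x_2)$ with $r\ge1$. Then $\theta=\sqrt{2/\pi}\,(r,1)/\sqrt{1+r^2}$, $c_2=1/4$, and

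$$\psi=\tfrac12(r\sigma_2-\sigma_1)^2.$$

By Theorem 1, the corresponding exponent for success whp with a parameter fixed in advance in $(0,\lambda_*)$ is $\psi/c_2=4\psi$.

*Table 1. Exponent of $d$ in the sample size needed for exact selection.*

| $r$ | Best $\lambda$ for each sample | Best fixed $\lambda<\lambda_*$ |
|---|---|---|
| 1.5 | 0.29 | 1.17 |
| 2 | 1.15 | 4.60 |
| 3 | 4.44 | 17.76 |
| 4 | 9.77 | 39.07 |

Already for $r=2$, exact selection requires more samples than attributes. The exponent $\psi$ grows like $r^2$, so no single polynomial in $d$ suffices for all models with two relevant attributes.

**Probability of exact selection:** For $k=2$, write $w=(U,1-U)$ with $U$ uniform on $[0,1]$. Then $M=U^2+(1-U)^2$ if the two signs agree, and $M=\max(U,1-U)^2$ otherwise. For $\kappa=\kappa(\lambda)\le1$, the limit in Theorem 1 is

$$\tfrac12\,(2\sqrt\kappa-1)_++\tfrac12\sqrt{(2\kappa-1)_+}\,.$$

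**Reported numbers of features:** Table 3 of Bondugula et al. (2023) reports 172 selected features for Arcene, 76 for GLI_85, and 63 for Leukemia. The training folds of these datasets have about 180, 77, and 65 samples. In the other four datasets of that table, the ratio lies between about $0.5$ and $0.85$. These datasets need not satisfy our assumptions, but the counts have the order given by Theorem 3.

## 5 Conclusion

In this paper, we determined the sample complexity of exact feature selection by linear MRCs with independent Gaussian attributes and a fixed number of relevant ones. The threshold is a power of the dimension, with an explicit exponent that grows with the spread of the relevant correlations. No tuning of the regularization parameter avoids it. We also showed that the default regularization selects at least $(1-o(1))n$ features when $d/n\to\infty$ and $\log d=o(n)$.

These limits belong to the MRC optimization problem, so a faster solver cannot remove them. They concern the set of nonzero coefficients, and they do not bound the classification error. They also do not cover procedures that discard attributes before learning or threshold the coefficients afterwards. In our model, discarding attributes by correlation screening already finds $S$ when $n/\log d\to\infty$.

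## References

- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- K. Bondugula, S. Mazuelas, and A. Pérez. Efficient learning of minimax risk classifiers in high dimensions. *UAI*, 2023. arXiv:2306.06649.
- K. Bondugula, S. Mazuelas, and A. Pérez. Efficient large-scale learning of minimax risk classifiers. arXiv:2511.17626, 2025.
- P. Calka and J. E. Yukich. Variance asymptotics and scaling limits for Gaussian polytopes. *Probability Theory and Related Fields*, 2015.
- D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the AMS*, 2009.
- J. Geffroy. Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publications de l'Institut de Statistique de l'Université de Paris*, 1961.
- E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 1989.
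- S. Mazuelas, M. Romero, and P. Grünwald. Minimax risk classifiers with 0-1 loss. *Journal of Machine Learning Research*, 2023.
- S. Mazuelas, A. Zanoni, and A. Pérez. Minimax classification with 0-1 loss and performance guarantees. *NeurIPS*, 2020.
- M. Neykov, J. S. Liu, and T. Cai. L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research*, 2016.
- W. Su, M. Bogdan, and E. Candès. False discoveries occur early on the Lasso path. *Annals of Statistics*, 2017.
- M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 2009.
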